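# On Almost Smooth Functions and Their Hidden Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Tseng called a semismooth function *almost smooth* (AS) if its smooth points are dense and are locally connected around every other point. They asked, for a somewhat larger class, whether each element of the B-subdifferential is a limit of gradients at smooth points. The set of such limits is called the principal part. We show that, for an AS function on $\mathbf R^n$, each element of the B-subdifferential lies within $\kappa_n$ times the Lipschitz modulus of the principal part, where $\kappa_2=0$, $\kappa_3=1/\sqrt2$, and $\kappa_n=1$ for $n\ge4$. Every one of these constants is attained by a strongly semismooth AS function. In particular, for $n\ge 4$, such a function can have zero gradient at a point where its principal part is the unit sphere. Thus, for AS functions, the question has a positive answer in the plane and a negative answer in every higher dimension. The examples also disprove the assertion that a B-subdifferential of an AS function with more than one element has no isolated element.

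**Key Words.** Almost smooth function, semismooth function, B-subdifferential, principal part, convex integration.

**AMS Subject Classification.** 26A27, 26B05, 26B35, 49J52

## 1 Introduction

A Newton method for a nonsmooth problem needs an element of a generalized derivative at each iterate. A standard source of such elements is the **B-subdifferential** $\partial_Bf(x)$, which collects the limits of gradients at points of differentiability. If the limits are taken only along points where $f$ is smooth, one obtains a possibly smaller set, the **principal part** $\partial_Pf(x)$ [13, 18]. For piecewise smooth functions the two sets are equal and finite [17, 18]. However, functions as common as the Euclidean norm and the Fischer-Burmeister function are not piecewise smooth [19]. Qi and Tseng [18] identified a property that these functions share: their nonsmooth points do not locally disconnect their smooth points. A locally Lipschitzian function with this property is **weakly almost smooth**, and it is **almost smooth (AS)** if it is also semismooth; see Definition 1.

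Theorem 4 of [18] shows that $\partial_Pf=\partial_Bf$ if $n\ge2$ and the nonsmooth points are isolated. Whether this equality holds for all weakly AS functions is left there as an open question. Theorem 3 of [18] asserts that, for a weakly AS function, $\partial_Bf(x)$ is either a singleton or an infinite set without isolated elements. Let us call the elements of $\partial_Bf(x)\setminus\partial_Pf(x)$ **hidden gradients**. Can an AS function have them? If it can, how far from the principal part can they be?

Our first result is an upper bound. Define
$$\kappa_2:=0,\qquad \kappa_3:=1/\sqrt2,\qquad \kappa_n:=1\quad(n\ge4).$$
We show that every AS function $f$ of $n\ge2$ variables satisfies
$$\operatorname{dist}(g,\partial_Pf(x))\le\kappa_n\operatorname{lip}f(x)\qquad\forall g\in\partial_Bf(x),\tag{1}$$
where $\operatorname{lip}f(x)$ is the Lipschitz modulus; see Theorem 2. In every dimension, $\partial_Bf(x)$ and $\partial_Pf(x)$ have the same projection onto each plane, and for $n=3$ at most one gradient is hidden at a point; see Theorem 1. These results need no assumption on the size of the nonsmooth set.

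Our second and main result is that (1) cannot be improved in any dimension. For $n\ge3$ we construct a strongly semismooth AS function with
$$\partial_Pf(0)=\{p:\kappa_n\le\|p\|\le1\},\qquad \partial_Bf(0)=\partial_Pf(0)\cup\{0\};$$
see Theorem 3. For $n\ge4$ this function has the same principal part at the origin as the Euclidean norm, and yet $f(x)=O(\|x\|^2)$. So the question in [18] has a negative answer, and the assertion about isolated elements is false. The alternative "one or infinitely many elements" survives for AS functions; see Theorem 1(c). Section 4 shows that semismoothness is needed in the planar result, and that our example in $\mathbf R^3$ has a nonsmooth set of the least possible dimension.

We know of no earlier answer to the question. The closest work concerns functions that are differentiable everywhere. Their gradients can be hidden from a set of full measure [2], but not by a set of zero length [12], and their B-subdifferentials can have very general shapes [5]. These results involve neither semismoothness nor connectedness of the smooth set. Our constructions use several known ideas:

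- The example in $\mathbf R^3$ uses a branching sawtooth of the kind studied by Kohn and Müller [15].
- The example in $\mathbf R^4$ adds rapid oscillations in stages, as in convex integration [10].
- Each oscillation has creases in which holes are cut. These holes are the focal conic domains of smectic liquid crystals [14], which De Lellis [6] used for the three-dimensional Aviles-Giga energy. Their Lorentz symmetry is described in [1].

The new point is that finitely many holes per period raise the norm of the gradient by a definite amount outside a set of codimension two. This gain can be iterated without losing strong semismoothness.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf B_\varepsilon(x)$ for an open ball, $e_i$ for the coordinate vectors, and $\pi_W$ for the orthogonal projection onto a subspace $W$. Dimension of a set means Hausdorff dimension. Let $f$ be locally Lipschitzian on an open set $O\subseteq\mathbf R^n$. We denote by $F_f$ its set of points of differentiability. We denote by $X_f$ its set of **smooth** points, i.e., points near which $\nabla f$ exists and at which $\nabla f$ is continuous. Then $\partial_Bf(x)$ and $\partial_Pf(x)$ are the sets of limits of $\nabla f(x^k)$ as $x^k\to x$ in $F_f$ and in $X_f$, respectively. Both mappings are locally bounded with closed graphs, and $\operatorname{lip}f(x)=\max\{\|p\|:p\in\partial_Bf(x)\}$. The Clarke subdifferential $\partial_Cf(x):=\operatorname{conv}\partial_Bf(x)$ is unchanged if a null set is removed from $F_f$ [3, Theorem 2.5.1]. We use its chain rules [3, Section 2.3].

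The function $f$ is **semismooth** if, at each $x\in O$, it is directionally differentiable and
$$f(x+h)-f(x)-p^Th=o(\|h\|)\qquad\forall p\in\partial_Bf(x+h).$$
It is **strongly semismooth** if the error is $O(\|h\|^2)$. It suffices to check these estimates for $p=\nabla f(x+h)$ with $x+h$ outside a null set. Strong semismoothness is preserved under composition [8] and under inversion of bi-Lipschitz homeomorphisms [16]. For the latter, the estimate follows on multiplying by the inverse Jacobian.

## 2 Bounds on Hidden Gradients

We first recall the definition from [18], where connected means path connected.

**Definition 1** *A locally Lipschitzian function $f$ on an open set $O\subseteq\mathbf R^n$ is **weakly AS** if $X_f\cap\mathbf B_\varepsilon(x)$ is nonempty and connected for each $x\in O\setminus X_f$ and all small $\varepsilon>0$. It is **AS** (respectively, **strongly AS**) if it is also semismooth (respectively, strongly semismooth).*

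**Lemma 1** *Let $f$ be AS on $O$.*

(a) *If $G\subseteq O$ is open and connected, then every continuous function from $X_f\cap G$ to $\{-1,1\}$ is constant.*

(b) *If $x^k\to x\in O$, $(x^k-x)/\|x^k-x\|\to u$, and $p^k\in\partial_Bf(x^k)$, then $u^Tp^k\to f'(x;u)$.*

(c) *For all $x\in O$ and $u\in\mathbf R^n$, we have $f'(x;u)=p^Tu$ for some $p\in\partial_Pf(x)$. Moreover, $\partial_Bf(x)\subseteq\operatorname{conv}\partial_Pf(x)$.*

**Proof.** (a) Each $x\in G$ has a neighborhood in which the function is constant. This follows from continuity if $x\in X_f$, and from Definition 1 otherwise. Since $X_f$ is dense, the function extends to a locally constant function on $G$.

(b) This follows from semismoothness and $f(x+h)-f(x)=f'(x;h)+o(\|h\|)$.

(c) For the first claim, apply (b) with $x^k\in X_f$. It gives $\nabla f(y)\in\operatorname{conv}\partial_Pf(y)$ for $y\in F_f$. Now let $y\to x$. □

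The last inclusion also follows from the fact that semismooth functions are strictly differentiable almost everywhere [9]. The next lemma combines connectedness with semismoothness. Given a two-dimensional subspace $W$ with orthonormal basis $w^1,w^2$, we put
$$u(\theta):=w^1\cos\theta+w^2\sin\theta,\qquad H_y(\theta):=f'(y;u(\theta)).$$

**Lemma 2** *Let $f$ be AS. Suppose that $\|\pi_Wp\|\ge\rho$ for all $p\in\partial_Pf(y)$, and that $|H_y(\theta_0)|<\rho$. Then there are $c,\eta>0$ and $\sigma\in\{-1,1\}$ such that*
$$\sigma\big(f(y+ru(\theta_2))-f(y+ru(\theta_1))\big)\ge cr(\theta_2-\theta_1)$$
*whenever $0<r<\eta$ and $\theta_0-\eta<\theta_1<\theta_2<\theta_0+\eta$. In particular, $H_y$ is strictly monotone near $\theta_0$.*

**Proof.** Let $3c:=(\rho^2-H_y(\theta_0)^2)^{1/2}$, and consider the connected open set
$$G:=\{y+rv:\ 0<r<\eta,\ \|v\|=1,\ \|v-u(\theta_0)\|<\eta\}.$$
For small $\eta$, Lemma 1(b) gives $|\nabla f(z)^Tu'(\theta_0)|\ge2c$ for all $z\in X_f\cap G$. By Lemma 1(a), $\nabla f(z)^Tu'(\theta_0)$ has a constant sign $\sigma$ there. After decreasing $\eta$, we obtain $\sigma p^Tu'(\theta)\ge c$ for $p\in\partial_Pf(z)$, $z\in G$, and $|\theta-\theta_0|<\eta$. By Lemma 1(c), the right derivative of $\theta\mapsto\sigma f(y+ru(\theta))$ is at least $cr$. Integration gives the inequality. Dividing by $r$ and letting $r\downarrow0$ gives the last claim. □

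**Theorem 1** *Let $f$ be AS on an open set $O\subseteq\mathbf R^n$, $n\ge2$, and let $x\in O$.*

(a) *$\pi_W\partial_Bf(x)=\pi_W\partial_Pf(x)$ for each two-dimensional subspace $W$. In particular, $\partial_Bf(x)=\partial_Pf(x)$ if $n=2$.*

(b) *If $n=3$ and $g$ is a hidden gradient at $x$, then $x\in F_f$ and $g=\nabla f(x)$.*

(c) *$\partial_Pf(x)$ is connected, and $\partial_Bf(x)$ is a singleton or is infinite.*

**Proof.** (a) It suffices to show that $\pi_W\nabla f(y)\in\pi_W\partial_Pf(y)$ for $y\in F_f$. Subtracting a linear function, we may assume $\nabla f(y)=0$. Then $H_y\equiv0$, and Lemma 2 forces $0\in\pi_W\partial_Pf(y)$.

(b) Suppose $g=\lim\nabla f(x^k)$ with $x^k\to x$ and $x^k\ne x$. We may assume $(x^k-x)/\|x^k-x\|\to u$. By (a) with $W=u^\perp$, there is $p^k\in\partial_Pf(x^k)$ such that $p^k-\nabla f(x^k)$ is a multiple of $u$. By Lemma 1(b), this difference tends to zero. So $g\in\partial_Pf(x)$, and $g$ is not hidden.

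(c) We may assume $x\notin X_f$. Then $\partial_Pf(x)$ is the decreasing intersection of the compact connected sets $\operatorname{cl}\nabla f(X_f\cap\mathbf B_\varepsilon(x))$, so it is connected. If it is a singleton, then so is $\partial_Bf(x)$, by Lemma 1(c). □

We now prove the bound. For $n=3$, we show that a hidden gradient forces a saddle on a nearby planar section, and that a saddle forces the gradient to vary in norm. The saddle is found by a mountain pass argument; compare [11].

**Theorem 2** *Every AS function on an open subset of $\mathbf R^n$, $n\ge2$, satisfies (1) at every point.*

**Proof.** Let $L:=\operatorname{lip}f(x)$ and $d:=\operatorname{dist}(g,\partial_Pf(x))$. By Lemma 1(c), $g$ is a convex combination $\sum\lambda_ip^i$ of elements of $\partial_Pf(x)$. Hence
$$d^2\le\sum\lambda_i\|p^i-g\|^2=\sum\lambda_i\|p^i\|^2-\|g\|^2\le L^2.$$
This settles $n\ge4$, and Theorem 1(a) settles $n=2$.

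Let $n=3$, $x=0$, and $d>0$. By Theorem 1(b), $\bar f(y):=f(y)-f(0)-g^Ty$ is $o(\|y\|)$. Fix $\varepsilon\in(0,d/5)$. By Lemma 1(b), there is $\eta\in(0,1/2)$ such that the following holds for all small $t>0$, where $z:=te_3$ and $r:=\eta t$. For $y\in\mathbf B_{2r}(z)$, every $p\in\partial_P\bar f(y)$ satisfies
$$|p_3|\le\varepsilon,\qquad \|p\|\ge d-\varepsilon,\qquad\|p+g\|\le L+\varepsilon.$$
Put $W:=e_3^\perp$, $\rho:=d-3\varepsilon>2\varepsilon$, and
$$D:=\{y\in z+W:\|y-z\|\le r\},\qquad \psi(y):=\bar f(y)-\frac{\varepsilon}{2r}\|y-z\|^2 .$$
Then $\psi$ is AS, and $\|\pi_Wp\|\ge\rho$ for $p\in\partial_P\psi(y)$ and $y\in D$. Form $H_y$ from $\psi$. By Lemma 2, $H_y$ has finitely many zeros on the circle and changes sign at each. Also, $|H_y|\ge\rho$ at each local extremum of $H_y$. Call $y$ a *peak* if $H_y<0$ everywhere. A peak is a strict local maximizer of $\psi$ on $z+W$.

We claim that, for small $t$, some $H_y$ with $y\in D$ has at least four zeros. Suppose not. Let $z^\pm:=z\pm re_1/4$, and let $b^\pm$ maximize $\psi(y)-\frac\rho2\|y-z^\pm\|$ over $D$. Since $\bar f=o(r)$ on $D$ as $t\downarrow0$, we have $(\rho/2-\varepsilon)\|b^\pm-z^\pm\|=o(r)$. So $b^\pm$ are distinct interior points of the disc, and $H_{b^\pm}\le\rho/2$. The maximum of $H_{b^\pm}$ is then at most $-\rho$, so both points are peaks. Moreover,
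$$\psi\ge-\varepsilon r/32-o(r)\ \text{ on }[b^-,b^+],\qquad \psi\le-\varepsilon r/2+o(r)\ \text{ on the boundary circle of }D.$$

Let $\ell$ be the supremum of the numbers $c$ such that $b^+$ and $b^-$ lie in one component of $\{y\in D:\psi(y)\ge c\}$. Intersecting these components gives a compact connected set $K$ that contains $b^\pm$ and on which $\psi\ge\ell$. By the preceding estimates, $K$ and $P:=\{y\in D:\psi(y)>\ell\}$ avoid the boundary circle. No peak in $K$ has the value $\ell$, since it would be isolated in $K$. In particular, $b^\pm\in P$.

Let $y\in K$, and let $\Delta$ be a small disc centered at $y$. Then $P\cap\Delta$ is connected and has $y$ in its closure. This is clear if $\psi(y)>\ell$ or if $H_y>0$. In the remaining case, $\psi(y)=\ell$ and $H_y$ has exactly two zeros. Lemma 2 then shows that $P$ meets each small circle about $y$ in a single arc, and all these arcs meet the ray along which $H_y$ is largest.

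Thus each $y\in K$ lies in the closure of exactly one component of $P$, and this component is locally constant along $K$. So $b^+$ and $b^-$ are joined by a path in $P$. This contradicts the definition of $\ell$ and proves the claim.

For a point $y$ given by the claim, put $h:=\psi'(y;\cdot)$. There are unit vectors $u^1,u^2,u^3,u^4\in W$, in cyclic order, with
$$h(u^1),h(u^3)\ge\rho,\qquad h(u^2),h(u^4)\le-\rho.$$
The chords $[u^1,u^3]$ and $[u^2,u^4]$ meet at a point $q$. Let $U\in\{u^1,u^3\}$ and $U'\in\{u^2,u^4\}$ be independent random vectors, both with mean $q$. By Lemma 1(c), $u\mapsto h(u)+g^Tu$ is Lipschitz with constant $L+2\varepsilon$. The linear term has the same mean at $U$ and at $U'$, so
$$2\rho\le\mathbb E[h(U)-h(U')]\le(L+2\varepsilon)\,\mathbb E\|U-U'\|\le(L+2\varepsilon)\sqrt{2-2\|q\|^2}.$$
Letting $\varepsilon\downarrow0$ gives $d\le L/\sqrt2$. □

## 3 Functions with Hidden Gradients

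The following theorem shows that Theorem 2 is sharp.

**Theorem 3** *Let $n\ge3$ and $0<\rho\le\kappa_n$. There is a strongly AS function $f$ on $\mathbf R^n$, of class $C^\infty$ outside a closed set of dimension at most $n-2$, such that $\nabla f(0)=0$ and*
$$\partial_Pf(0)=\{p:\rho\le\|p\|\le1\},\qquad\partial_Bf(0)=\partial_Pf(0)\cup\{0\}.$$

Together with Theorem 2, this gives an exact threshold.

**Corollary 1** *Let $n\ge2$ and $0<\rho\le1$. An AS function of $n$ variables with $\partial_Pf(0)=\{p:\rho\le\|p\|\le1\}$ and $0\in\partial_Bf(0)$ exists if and only if $\rho\le\kappa_n$.*

In Theorem 3, the origin is an isolated element of an infinite B-subdifferential, contrary to [18, Theorem 3]. The last step of the proof given there assumes that each element of $\partial_Bf(x)$ is a limit of gradients at smooth points.

### 3.1 Smoothing and a Reduction

We begin with mollification by a variable radius, a familiar device for Lipschitz functions [4].

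**Lemma 3** *Let $F$ be strongly semismooth on an open set $O\subseteq\mathbf R^n$, and let $V\subseteq O$ be open. Let $\mathcal U\subseteq V\times\mathbf R\times\mathbf R^n$ be an open set that contains $(x,F(x),p)$ for all $x\in V$ and $p\in\partial_CF(x)$. Then there is a strongly semismooth function $f$ on $O$ with the following properties.*

(a) *$f$ is $C^\infty$ on $V$, and $(x,f(x),\nabla f(x))\in\mathcal U$ for $x\in V$.*

(b) *If $\bar x\in O\setminus V$, then $f(x)=F(x)+O(\|x-\bar x\|^2)$. If $F$ is $C^\infty$ near $\bar x$, then so is $f$.*

**Proof.** Let $\varphi$ be a standard mollifier supported in the unit ball. Let $\mu\in C^\infty(\mathbf R^n)$ be positive on $V$ and zero elsewhere. By summing bump functions with small coefficients, we can keep $\mu$ and $\|\nabla\mu\|$ below any given positive continuous function on $V$. Define
$$f(x):=\int F(x+\mu(x)w)\varphi(w)\,dw .$$
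For small $\mu$, this function is well defined, locally Lipschitzian, and $C^\infty$ on $V$. There,
$$\nabla f(x)=\int\big(I+\nabla\mu(x)w^T\big)\nabla F(x+\mu(x)w)\,\varphi(w)\,dw.\tag{2}$$
Since $\partial_CF$ is upper semicontinuous with compact convex values, (a) holds when $\mu$ and $\nabla\mu$ are small enough.

Let $\bar x\in O\setminus V$ and $h:=x-\bar x$. Then $\mu(x)=O(\|h\|^2)$ and $\nabla\mu(x)=O(\|h\|)$, and (b) follows. So $f$ and $F$ have the same directional derivatives outside $V$, and the same gradients wherever these exist outside $V$. For $x\in V$, (2) and the strong semismoothness of $F$ give
$$\nabla f(x)^Th=\int\nabla F(x+\mu w)^T(h+\mu w)\,\varphi(w)\,dw+O(\|h\|^2)=f(x)-f(\bar x)+O(\|h\|^2).$$
For $x\in F_f\setminus V$, the same estimate is inherited from $F$. □

Part (b) of the next lemma is a porosity argument of the type used in [12].

**Lemma 4** *Let $f$ be locally Lipschitzian on $\mathbf R^n$, $n\ge 2$, and $C^\infty$ outside a closed set $E$ of dimension at most $n-2$.*

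(a) *$f$ is weakly AS, and $\partial_Pf$ can be computed using only points outside $E$.*

(b) *If $x\in F_f$ and, near $x$, the set $E$ lies in finitely many $C^1$ hypersurfaces, then $\nabla f(x)\in\partial_Pf(x)$.*

**Proof.** (a) For any point $a$, the radial projection of $E\setminus\{a\}$ from $a$ is a null subset of the sphere. So $(a,b]$ avoids $E$ for almost every $b$. Any two points of a ball are therefore joined within it by two segments that avoid $E$, except possibly at the given points. This proves the first claim. The second holds because $E$ is nowhere dense.

(b) Take a direction $u$ transversal to the hypersurfaces through $x$. For some $c>0$ and all small $t>0$, the closed ball with center $x+tu$ and radius $ct$ avoids $E$. Fix $\varepsilon>0$ and minimize
$$f(y)-\nabla f(x)^Ty+\varepsilon\|y-x-tu\|^2/t$$
over this ball. Since $x\in F_f$, the minimizer is interior for small $t$. The gradient of $f$ there is within $2c\varepsilon$ of $\nabla f(x)$. □

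Let $\Omega_k:=\mathbf R^k\setminus\{0\}$. We call $(f,E)$ a **regular pair** on $\Omega_k$ if:

- $f$ is strongly semismooth on $\Omega_k$ and is $C^\infty$ outside $E$;
- $E$ is closed in $\Omega_k$, has dimension at most $k-2$, and locally lies in finitely many $C^1$ hypersurfaces.

The next two subsections prove the following lemma.

**Lemma 5** *For $k=3$ and $k=4$, there are a regular pair $(f,E)$ on $\Omega_k$ and a constant $C$ such that $|f(x)|\le C\|x\|^2$ and*
$$\kappa_k-C\|x\|<\|\nabla f(x)\|<1+C\|x\|,\qquad|x^T\nabla f(x)|<C\|x\|^2\qquad\forall x\in\Omega_k\setminus E.\tag{3}$$

By a **slow cutoff** we mean a $C^\infty$ function $\zeta$ with values in $[0,1]$ that equals $1$ near the origin, and for which both the support and $\sup_x\|x\|\|\nabla\zeta(x)\|$ are as small as needed. A suitable function of $\log\|x\|$ has these properties.

**Proof of Theorem 3.** Let $k:=\min\{n,4\}$, take $(f,E)$ from Lemma 5, and put $f(0):=0$. Then $f$ is locally Lipschitzian and $\nabla f(0)=0$. By (3), $f$ is strongly semismooth at $0$. Regard $f$ as a function of the first $k$ of $n$ variables, and let $E':=(E\cup\{0\})\times\mathbf R^{n-k}$. For $x\notin E'$, we have
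$$\nabla f(x)\in U_x:=\{p:\ \rho-C\|x\|<\|p\|<1+C\|x\|,\ |p^Tx|<C\|x\|^2\}.$$
The set $U_x$ is open. It is also connected: its elements can be rotated within it into $x^\perp$, and $\dim x^\perp\ge2$.

We next make sure that the whole shell $A:=\{p:\rho\le\|p\|\le1\}$ occurs. Take a sequence $a^j\in A$ that has every point of $A$ as a cluster point. Choose distinct points $x^j\notin E'$ with $x^j\to0$ and $a^j\in U_{x^j}$. Let $c_j:[0,1]\to U_{x^j}$ be a $C^\infty$ path from $\nabla f(x^j)$ to $a^j$, and add to $f$ the functions
$$\big(c_j(\zeta_j(x-x^j))-c_j(0)\big)^T(x-x^j),$$
where the $\zeta_j$ are slow cutoffs. We can make the supports disjoint from each other and from $E'$, accumulating only at $0$. On the $j$th support, the new gradient is as close to the path $c_j$ as we wish. So we retain $\nabla f(x)\in U_x$ outside $E'$, as well as $f(x)=O(\|x\|^2)$ and hence strong semismoothness. Now $\nabla f(x^j)=a^j$.

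By Lemma 4(a), $f$ is strongly AS and $\partial_Pf(0)=A$. The gradient of $f$ is zero on $\{0\}\times\mathbf R^{n-k}$. At every other $x\in F_f$, Lemma 4(b) gives $\nabla f(x)\in\partial_Pf(x)$. Hence $\partial_Bf(0)=A\cup\{0\}$. □

### 3.2 Dimension Three

We prove Lemma 5 for $k=3$. For $\alpha\in\mathbf R$ and $r>0$, define the branching sawtooth
$$s(\alpha,r):=\min_{j=0,1,\dots}\big\{\operatorname{dist}(\alpha,2^{-j}\pi\mathbf Z)+(r-2^{3-j})_+\big\}.$$
We have $0\le s<r$. To see this, take $j=0$ if $r>8$, and otherwise take $j$ with $2^{2-j}<r\le2^{3-j}$. It follows that only finitely many $j$ matter locally. Thus $s$ is $\pi$-periodic in $\alpha$ and is affine on the cells of a locally finite periodic polygonal subdivision. On each cell, $\partial_\alpha s=\pm1$ and $\partial_rs\in\{0,1\}$. Let $\Gamma$ be the union of the vertices and of those edges that are not parallel to the $\alpha$-axis. By continuity of $s$, the derivative $\partial_\alpha s$ is locally constant outside $\Gamma$.

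Use spherical coordinates $r=\|x\|$, polar angle $\theta$, and azimuth $\phi$. Let $\varrho:=\|(x_1,x_2)\|$, and put
$$F(x):=\frac{1}{\sqrt2}\big(r\,s(\theta,r)+\varrho\,s(\phi,r)\big).$$
Away from the polar axis, $F$ is strongly semismooth by composition. Near a nonzero point of the axis, the same is true of the first term, because $\theta$ is a $C^\infty$ function of $(\varrho,x_3)$ there. The second term, as a function of $(x_1,x_2,r)$, is positively homogeneous in $(x_1,x_2)$, and its $r$-derivative is bounded by $\varrho$. So it is locally Lipschitzian and directionally differentiable. At $(0,0,r_0)$, Euler's identity bounds its semismoothness error by $\varrho|r-r_0|$. Hence $F$ is strongly semismooth on $\Omega_3$.

Let $E\subset\Omega_3$ consist of the polar axis and the points for which both $(\theta,r)$ and $(\phi,r)$ lie in $\Gamma$. The edges in $\Gamma$ can be parametrized by $r$, so $E$ is a locally finite union of smooth arcs and points. Let $e_\theta,e_\phi$ be the unit coordinate vectors. Almost everywhere,
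$$\Big\|\nabla F(x)-\frac1{\sqrt2}\big(\partial_\alpha s(\theta,r)\,e_\theta+\partial_\alpha s(\phi,r)\,e_\phi\big)\Big\|\le2\sqrt2\,r.$$
Near a point $x\notin E$, at least one of the two signs $\partial_\alpha s$ is constant. Thus $\partial_CF(x)$ lies within $2\sqrt2\,r$ of one side of the square with vertices $(\pm e_\theta\pm e_\phi)/\sqrt2$. The points of this side are orthogonal to $x$ and have norms in $[1/\sqrt2,1]$. Also, $|F|\le\sqrt2\,r^2$. Lemma 3, with $V:=\Omega_3\setminus E$, now gives Lemma 5 with $C=3$. □

### 3.3 Dimension Four

Here we need an oscillation that increases the norm of a gradient by a definite amount. It is supplied by the next lemma, which is proved in Section 5. For a function $w(y,t)$ on $\mathbf R^3\times\mathbf R$, let $\partial_yw$ denote the projection of $\partial_Cw$ onto the first three coordinates.

**Lemma 6** *For each $\lambda\in(0,1)$ there is $\delta\in(0,1-\lambda)$ with the following property. Given $m\in[0,\lambda]$ and $\varepsilon>0$, there are*

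- *a bounded, Lipschitz, strongly semismooth function $w$ on $\mathbf R^3\times\mathbf R$ that vanishes for $t\le-2$, and*
- *a closed set $\Sigma\subseteq\{t\ge0\}$ that is a countable union of Lipschitz images of planar sets and lies in a locally finite union of hyperplanes $y_2=\text{const}$ and $y_3=\text{const}$,*

*such that, for all $(y,t)\notin\Sigma$ and $q\in\partial_yw(y,t)$, we have $\|me_1+q\|\le1-\delta$ and at least one of the following holds:*

(i) *$\|me_1+q\|\ge\lambda+\delta$;*

(ii) *$q_1\ge-\varepsilon$, and $q_1\ge\delta$ if $t\ge2$.*

*Moreover, (i) holds for all such $q$ when $(y,t)$ lies in a suitable neighborhood of $\Sigma$.*

What matters is that the gain $\delta$ does not depend on $m$ or on the loss $\varepsilon$.

We now prove Lemma 5 for $k=4$. Put $\lambda(x):=1/(1+\|x\|)$ on $\Omega_4$. The conclusion of Lemma 6 persists when $\lambda$ and $\delta$ are decreased. So there is a $C^\infty$ function $\gamma$, with $0<\gamma(x)\le\|x\|$, such that Lemma 6 holds for $\lambda(x)$ with $\delta=20\gamma(x)$. In particular, $\lambda+20\gamma<1$.

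Call a regular pair $(f,E)$ on $\Omega_4$ **admissible** if $|f(x)|<\|x\|^2$,
$$\|\nabla f(x)\|<1,\qquad|x^T\nabla f(x)|<\gamma(x)\|x\|\qquad\forall x\notin E,\tag{4}$$
and $\|\nabla f\|>\lambda+3\gamma$ at all points outside $E$ in some neighborhood of $E$. The pair $(0,\emptyset)$ is admissible.

**Claim.** *Let $j\ge0$ be an integer. Put $m:=j\gamma$, $G:=\{m<\lambda\}$, and $G^+:=\{m+\gamma\le\lambda\}$. Let $(f,E)$ be $(0,\emptyset)$ if $j=0$, and an admissible pair with $\|\nabla f\|>m$ on $G\setminus E$ if $j\ge1$. Then there is an admissible pair $(f^+,E^+)$ such that*
$$\|\nabla f^+\|>m-3\gamma\ \text{ on }G\setminus E^+,\qquad\|\nabla f^+\|>m+\gamma\ \text{ on }G^+\setminus E^+.\tag{5}$$
*It differs from $(f,E)$ only within a subset of $G$ that is closed in $\Omega_4$.*

Assume the claim, and apply it for $j=0,1,\dots$ in turn. A compact subset of $\Omega_4$ meets only finitely many of the sets $G$. So the pairs stabilize locally to an admissible pair $(f,E)$. For $x\notin E$, let $j$ be the largest integer with $j\gamma(x)<\lambda(x)$. Then (5) gives
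$$\|\nabla f(x)\|>(j-3)\gamma(x)\ge\lambda(x)-4\gamma(x)\ge1-5\|x\|.$$
This proves Lemma 5 with $C=5$.

**Proof of the claim.** We first choose a unit vector field $\nu$ on $G\setminus E$ with $\nu(x)\perp x$. For $j=0$, take $\nu(x):=(-x_2,x_1,-x_4,x_3)/\|x\|$. For $j\ge1$, normalize the projection of $\nabla f(x)$ onto $x^\perp$, which is nonzero by (4). In both cases $a:=\nu^T\nabla f$ satisfies
$$a\ge0,\qquad a>m-\gamma,\qquad\|\nabla f-a\nu\|<\gamma.$$
Let $K:=\{x\in G^+\setminus E:a\le m+3\gamma\}$. On $K$ we have $\|\nabla f\|<\lambda+3\gamma$. By admissibility, $K$ avoids a neighborhood of $E$, so it is closed in $\Omega_4$.

*Step 1: we cut the set of small gradients into small pieces.* On $G\setminus E$, define the positive continuous function
$$\omega(x):=\min\{\gamma(x)/10,\ \gamma(x)-|x^T\nabla f(x)|/\|x\|\}.$$
For $\bar x\in K$, let $A$ be a $4\times3$ matrix whose columns are an orthonormal basis of $\bar x^\perp$, the first column being $\nu(\bar x)$. Put $Y(x):=\|\bar x\|A^Tx/\|x\|$. The matrix $\nabla Y$, whose columns are the gradients of the components of $Y$, satisfies $\nabla Y(\bar x)=A$ and $x^T\nabla Y(x)=0$.

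Choose a ball $W$ centered at $\bar x$, of radius below $\|\bar x\|/2$ and with closure in $G\setminus E$. Take it so small that, on $W$, each of $\lambda,\gamma,m,a,\nu,\nabla Y$ is within $\gamma(\bar x)/10$ of its value at $\bar x$. Choose also an open simplex $D\ni\bar x$, with closure in $W$, each facet of which has a unit normal within $\omega(x)$ of $\nu(x)$ for all $x\in W$. Such a simplex is obtained by shrinking $W$ and flattening a generic simplex in the direction $\nu(\bar x)$.

Cover the part of $K$ in each dyadic shell by finitely many of these simplices, with $\bar x$ in that shell. This gives simplices $D_i$ that cover $K$, with centers $x^i$ and a locally finite family of balls $W_i$.

List all their facets as $\Phi_1,\Phi_2,\dots$. Let $\Phi_l$ lie in the hyperplane $x^T\nu^l=c_l$, where $\nu^l$ is the normal chosen above. Let $\zeta_l$ be a $C^\infty$ function with values in $[0,1]$, equal to $1$ on $\Phi_l$ and with compact support in the corresponding ball. Starting from $s_0:=0$, define
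$$\alpha_l:=\zeta_l\,(4\gamma-s_{l-1}),\qquad s_l:=s_{l-1}+\frac{\alpha_l}{1+N_l^2(x^T\nu^l-c_l)^2},$$
and put
$$\tilde f:=f+\sum_l\frac{\alpha_l}{N_l}\arctan\big(N_l(x^T\nu^l-c_l)\big).$$
The sum is locally finite. The function $s:=\lim s_l$ takes values in $[0,4\gamma]$ and equals $4\gamma$ on every facet. Choose the $N_l$ successively so large that $|\tilde f|<\|x\|^2$ and that the terms containing $\nabla\alpha_l$ contribute less than $\omega/2$ to $\nabla\tilde f$. Then
$$\|\nabla\tilde f-\nabla f-s\nu\|<4\gamma\omega+\omega/2<\omega.$$
With $b:=a+s>m-\gamma$, it follows that
$$\nu^T\nabla\tilde f>b-\gamma/10\ \text{ on }G\setminus E,\qquad\|\nabla\tilde f-m\nu\|<10\gamma\ \text{ on each }W_i.\tag{6}$$
For the second estimate we used $a\le m+4\gamma$ on $W_i$. By (6) and the choice of $\omega$, the pair $(\tilde f,E)$ is admissible.

The set $Z:=\{x\in G^+\setminus E:b\le m+3\gamma\}$ is a closed subset of $K$, and it meets no facet. Hence it is covered by the disjoint open sets $V_i:=D_i\setminus\bigcup_{l<i}\operatorname{cl}D_l$, and each $Z\cap V_i$ is compact. Outside $\bigcup V_i$, the function $\tilde f$ already satisfies (5), by (6).

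*Step 2: we add an oscillation on each piece.* Fix $i$. Let $\lambda_i,\gamma_i,m_i$ be the values at $x^i$, and let $A,Y$ be those chosen for $x^i$. Take $w$ and $\Sigma$ from Lemma 6 for $\lambda_i$ and $m_i$, with $\delta=20\gamma_i$ and $\varepsilon=\gamma_i/2$. Let $\xi$ be a $C^\infty$ function that equals $3$ on $Z\cap V_i$ and $-3$ outside a compact subset of $V_i$. For large $N$, and for $z\in\mathbf R^4$ with $\|z\|<1$, define on $V_i$
$$\Psi(x):=(NY(x),\xi(x)),\qquad F(x):=\tilde f(x)+\frac1Nw(\Psi(x)+z),$$
$$E_i:=\{x\in V_i:\Psi(x)+z\in\Sigma\}.$$
The function $F-\tilde f$ has compact support in $V_i$. The set $E_i$ is compact and lies in finitely many level sets of $Y_2$ and $Y_3$, which are smooth hypersurfaces.

The set $\{(x,z):x\in V_i,\ \Psi(x)+z\in\Sigma\}$ is a Lipschitz image of $V_i\times\Sigma$, so it has $\sigma$-finite six-dimensional measure. By Eilenberg's inequality [7, 2.10.25], its section at almost every $z\in\mathbf R^4$ has $\sigma$-finite two-dimensional measure. Once $N$ has been chosen, we fix such a $z$.

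Let $x\in V_i\setminus E_i$ and $p\in\partial_CF(x)$. The chain rule gives
$$p=\nabla\tilde f(x)+\nabla Y(x)q+O(1/N),\qquad q\in\partial_yw(\Psi(x)+z),\quad\|q\|\le2,$$
uniformly in $x$ and $z$. Since $x^T\nabla Y(x)=0$, a large $N$ ensures $|x^Tp|<\gamma\|x\|$ and $|F|<\|x\|^2$. By (6) and the choice of $W_i$, it also ensures
$$\|p-A(m_ie_1+q)\|<12\gamma_i,\qquad\nu^Tp>b+q_1-\gamma.$$
The first inequality gives $\|p\|<1$. In case (i) of Lemma 6, it also gives
$$\|p\|>\lambda_i+8\gamma_i>\lambda+3\gamma>m+\gamma,$$
and this case applies near $E_i$. In case (ii), the second inequality gives $\|p\|>b-2\gamma$. This lower bound exceeds $m-3\gamma$, and it exceeds $m+\gamma$ if $x\in G^+\setminus Z$. If $x\in Z$, then $\xi(x)+z_4\ge2$. In that event $q_1\ge20\gamma_i$, and again $\|p\|>m+\gamma$.

Carry this out for every $i$, and let $F:=\tilde f$ outside $\bigcup V_i$. Put $E^+:=E\cup\bigcup E_i$. On $V:=\bigcup(V_i\setminus E_i)$, the inequalities required for admissibility and for (5) hold for $F$ and all elements of $\partial_CF$. They are strict, and each is imposed on a relatively closed subset of $V$ (use a small closed neighborhood of each $E_i$). So they define an open set $\mathcal U$ as in Lemma 3. That lemma yields $f^+$. All changes lie in $\bigcup\operatorname{cl}W_i$, which is closed in $\Omega_4$ and contained in $G\setminus E$. □

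## 4 Further Results and Examples

For $n=3$, the nonsmooth points in Theorem 3 lie on countably many arcs. No set of zero length will do, in any dimension. This is an analogue for semismooth functions of a result in [12].

**Theorem 4** *Let $f$ be semismooth on an open set $O\subseteq\mathbf R^n$, $n\ge2$. If $O\setminus X_f$ has zero one-dimensional Hausdorff measure, then $\partial_Pf=\partial_Bf$ on $O$.*

**Proof.** It suffices to show that $\nabla f(x)\in\partial_Pf(x)$ for $x\in F_f$, and we may assume $\nabla f(x)=0$. For almost every small $r$, the sphere of radius $r$ about $x$ lies in $X_f$. At a maximizer $y$ of $f$ on this sphere, the gradient is radial. Semismoothness then gives $r\|\nabla f(y)\|=|\nabla f(y)^T(y-x)|=o(r)$. □

Without semismoothness, both Theorem 4 and the planar case of Theorem 1(a) fail. One accumulation point of nonsmooth points is enough.

**Example 1** On $\Omega_2$, let $y:=x/\|x\|^2$ and
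$$F(x):=\|x\|^2\big(\operatorname{dist}(y_1,\mathbf Z)+\operatorname{dist}(y_2,\mathbf Z)\big),\qquad E:=\{x\in\Omega_2:2y\in\mathbf Z^2\}.$$
The set $E$ is a sequence converging to $0$. The Jacobian of $y$ is $\|x\|^{-2}$ times an orthogonal matrix. So, for $x\notin E$, the set $\partial_CF(x)$ lies within $2\|x\|$ of one side of a rotated copy of $[-1,1]^2$. Lemma 3 gives a function $f$ with $|f(x)|<2\|x\|^2$ that is $C^\infty$ outside $E$ and satisfies
$$1-3\|x\|<\|\nabla f(x)\|<\sqrt2+3\|x\|$$
there. Put $f(0):=0$. By Lemma 4, $f$ is weakly AS on $\mathbf R^2$, and $0=\nabla f(0)$ is a hidden gradient and an isolated element of $\partial_Bf(0)$. Thus [18, Theorem 4] does not extend even to a convergent sequence of nonsmooth points.

## 5 Appendix

This appendix proves Lemma 6. We first treat the case in which the mean gradient is zero, and then move it to $me_1$ by a Lorentz transformation. Let $\mathbf S$ be the unit sphere of $\mathbf R^3$, and put
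$$Q:=\mathbf S\cup\{p\in\mathbf R^3:\|p\|\le1,\ p_1\ge0\}.$$
We consider functions $v(z)$ on $\mathbf R^d$, where either $d=3$ and $z=y$, or $d=4$ and $z=(y,t)$. For $d=3$, $\partial_yv$ means $\partial_Cv$. We write $y':=(y_1,y_2)$.

Call $(v,\Sigma)$ an **$\varepsilon$-pair** if $v$ is Lipschitz and strongly semismooth, $\Sigma$ is a closed null set, and $\partial_yv(z)$ lies within $\varepsilon$ of $Q$ for every $z\notin\Sigma$. For such a pair, a point $z\notin\Sigma$ is **steep** if $\partial_yv(z)$ lies within $\varepsilon$ of $\mathbf S$. A point of $\Sigma$ is **shielded** if all nearby points outside $\Sigma$ are steep.

For $0\le\tau<1$, define $T$ and $\tilde v$ by
$$T(z):=\Big(\frac{z_1+\tau v(z)}{\sqrt{1-\tau^2}},z_2,\dots,z_d\Big),\qquad\tilde v(T(z)):=\frac{v(z)+\tau z_1}{\sqrt{1-\tau^2}}.\tag{7}$$
Suppose that $v$ is Lipschitz and strongly semismooth, and that $\tau\|\partial_1v\|_\infty<1$. Then $T$ is a bi-Lipschitz homeomorphism, since its first component increases in $z_1$ at a rate bounded away from zero. Hence $\tilde v$ is Lipschitz and strongly semismooth. Differentiating (7) gives $\nabla_y\tilde v\circ T=\Lambda_\tau(\nabla_yv)$ almost everywhere, where
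$$\Lambda_\tau(p):=\frac{\big(p_1+\tau,\ \sqrt{1-\tau^2}\,p_2,\ \sqrt{1-\tau^2}\,p_3\big)}{1+\tau p_1}.$$
This projective map sends segments in $\{1+\tau p_1>0\}$ to segments. Therefore
$$\partial_y\tilde v(T(z))\subseteq\Lambda_\tau(\partial_yv(z)).\tag{8}$$
Direct calculation gives
$$1-\|\Lambda_\tau(p)\|^2=\frac{(1-\tau^2)(1-\|p\|^2)}{(1+\tau p_1)^2},\qquad\Lambda_\tau(p)_1-\tau=\frac{(1-\tau^2)p_1}{1+\tau p_1}.\tag{9}$$
So $\Lambda_\tau(\mathbf S)\subseteq\mathbf S$ and $\Lambda_\tau(Q)\subseteq Q$, and $\Lambda_\tau(Q)$ lies within $1-\tau$ of $\mathbf S$. This allows us to shield any single point.

**Lemma 7** *For each $\varepsilon\in(0,1)$ there is $\varepsilon'>0$ with the following property. Given an $\varepsilon'$-pair $(v,\Sigma)$ and $\bar z\in\Sigma$, there are a function $\tilde v$ and a bi-Lipschitz homeomorphism $T$ that changes only the first coordinate, such that:*

(a) *$\tilde v=v$ and $T$ is the identity outside $\mathbf B_{1/8}(\bar z)$;*

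(b) *$(\tilde v,T(\Sigma))$ is an $\varepsilon$-pair, and $T$ maps steep points to steep points;*

(c) *$T(\bar z)$ is shielded.*

**Proof.** Let $\tau_1:=1-\varepsilon/2$. Choose $\varepsilon'$ with $\tau_1(1+\varepsilon')<1$ and
$$\|\Lambda_\tau(p)-\Lambda_\tau(q)\|\le\varepsilon/4\quad\text{whenever }\ \|q\|\le1,\ \|p-q\|\le\varepsilon',\ 0\le\tau\le\tau_1.$$
We may assume $\bar z=0$ and $v(0)=0$. Use (7) with $\tau=\tau_1\zeta(z)$, where $\zeta$ is a slow cutoff supported in $\mathbf B_{1/8}(0)$. Since $v(z)=O(\|z\|)$, the additional terms in the derivatives of (7) are $O(\|z\|\|\nabla\zeta(z)\|)$. For a suitable $\zeta$, therefore, $T$ is still bi-Lipschitz, and (8) holds up to an error of at most $\varepsilon/4$. Now (9) gives (b). It also gives (c), because $\tau=\tau_1$ near $0$. □

**Proof of Lemma 6.** In Steps 1–3, $\varepsilon>0$ is arbitrary.

*Step 1: a hole in the crease of $|y_3|$.* We construct an $\varepsilon$-pair $(u,\Sigma_1)$ on $\mathbf R^3$ with these properties:

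- There is a compact subset of $\{\|y'\|<3/2\}$ that contains $\Sigma_1$ and outside of which $u=|y_3|$.
- $\Sigma_1$ is a finite union of Lipschitz arcs in $\{y_2y_3=0\}$, and all its points are shielded.
- All points of $\{\|y'\|\le3/4\}\setminus\Sigma_1$ are steep.

For small $\eta>0$, put
$$\sigma(y):=\|y'\|+\eta^2y_3^2-1,\qquad J:=\{y:\|y'\|=1,\ y_3=0,\ y_1\ge\eta\}.$$
Let $\beta$ be $1-\eta$ times the product of two functions. One is a slow cutoff in the variables $(\sigma,y_3)$, supported in $\mathbf B_{1/8}(0)$. The other is a fixed $C^\infty$ function of $y_1$, with values in $[0,1]$, that vanishes for $y_1\le0$ and equals $1$ for $y_1\ge\eta/2$. Then $\beta$ is $C^\infty$ and equals $1-\eta$ near $J$. Moreover, $\|(\sigma,y_3)\|\|\nabla\beta\|$ can be made as small as we wish. Define
$$u(y):=\max\{a\sigma(y)+by_3:\ a^2+b^2\le1,\ a\le\beta(y)\}.\tag{10}$$
With $\bar\beta:=\sqrt{1-\beta^2}$, this equals
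$$\big\|\big(\beta\sigma+\bar\beta|y_3|,\ (\beta|y_3|-\bar\beta\sigma)_+\big)\big\|.$$
So $u$ is strongly semismooth. The same formula shows that the maximum in (10) is Lipschitz in $\beta\in[0,1-\eta]$, with constant $C_\eta\|(\sigma,y_3)\|$.

Outside the compact set $\{\sigma\le0\}\cup\operatorname{supp}\beta$, we have $u=|y_3|$, and every maximizer in (10) has $a=0$. On that set, $|\partial_3\sigma|\le2\eta$. Choose $\beta$ so that $C_\eta\|(\sigma,y_3)\|\|\nabla\beta\|\le\eta$. By the chain rule, if $y'\ne0$, then each element of $\partial_Cu(y)$ is within $3\eta$ of
$$(a\,y'/\|y'\|,\ b)$$
for some maximizer $(a,b)$ in (10). There are three cases.

1. If $y_3\ne0$ or $\sigma<0$, then the maximizer is a unit vector.
2. If $y_3=0$ and $\sigma>0$, then $a=\beta$, so $ay_1\ge0$. Near $J$, we have $a=1-\eta$.
3. If $y_3=\sigma=0$ and $y\notin J$, then $ay_1\ge-\eta$. Indeed, either $0<y_1<\eta$, or $y_1\le0$ and $a\le\beta=0$.

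So $u$ and the set $J\cup\{y:y'=0,\ |y_3|\le1/\eta\}$ form a $4\eta$-pair. All points of this set are shielded, except possibly the two endpoints of $J$. The remaining points of $\{\|y'\|\le3/4\}$ are steep. For small $\eta$, applying Lemma 7 at the two endpoints gives the required pair.

*Step 2: opening the hole.* Let $\vartheta(t):=\min\{t_+,1\}$. Take $(u,\Sigma_1)$ from Step 1, with the accuracy $\varepsilon'$ of Lemma 7 in place of $\varepsilon$, and put
$$v(y,t):=\begin{cases}\vartheta(t)\,u(y/\vartheta(t))&\text{if }t>0,\\|y_3|&\text{if }t\le0,\end{cases}\qquad\Sigma_2:=\{(\vartheta(t)y,t):y\in\Sigma_1,\ t\ge0\}.$$
The function $v$ is Lipschitz, because $u-|y_3|$ is Lipschitz with compact support. It is strongly semismooth by composition if $t>0$, and by positive homogeneity at the origin. Near every other point it equals $|y_3|$.

For $t>0$ we have $\partial_yv(y,t)\subseteq\partial_Cu(y/\vartheta(t))$. Also, $[-e_3,e_3]\subseteq Q$. So $(v,\Sigma_2)$ is an $\varepsilon'$-pair in which only the origin can fail to be shielded. Apply Lemma 7 at the origin, and keep the same notation for the resulting $\varepsilon$-pair.

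Now all points of $\Sigma_2$ are shielded, and so are not needed to be treated further. All points outside $\Sigma_2$ with $t\ge1$ and $\|y'\|\le3/4$ are steep. For some $L>0$ and some compact set $C\subset\{\|y'\|<3/2,\ |y_3|<L/4\}$, both $\Sigma_2$ and the support of $v-|y_3|$ lie in $C\times[-1/8,\infty)$.

*Step 3: a periodic array of holes.* Let $\mathcal L$ be the planar lattice generated by $(3,1)$ and $(0,3)$. Its points are at least $3$ apart, and it contains $(9,0)$. For $c\in\mathcal L\times L\mathbf Z$, put $\varsigma_c:=(-1)^{c_3/L}$, and define
$$V(y,t):=\vartheta(t+2)\operatorname{dist}(y_3,2L\mathbf Z)+\sum_c\varsigma_c\big(v(\varsigma_c(y-c),t)-|y_3-c_3|\big).$$
The summands have disjoint supports. Near the support of the $c$th summand, $V$ equals $\varsigma_cv(\varsigma_c(y-c),t)$ plus a constant, and this reflection does not change the values of the $y$-gradient. Elsewhere $\partial_yV\subseteq[-e_3,e_3]$. Let $\Sigma_3$ be the union of the corresponding copies of $\Sigma_2$.

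Then $(V,\Sigma_3)$ is an $\varepsilon$-pair, and all points of $\Sigma_3$ are shielded. All other points with $t\ge1$ and $\operatorname{dist}(y',\mathcal L)\le3/4$ are steep. The function $V$ is bounded and vanishes for $t\le-2$. The set $\Sigma_3$ has the form required in Lemma 6.

*Step 4: the gain.* Every line parallel to the $y_1$-axis passes within $1/2$ of a point of $\mathcal L$. Let $\varphi\ge0$ be a $C^\infty$, $\mathcal L$-periodic function that is positive exactly where $\operatorname{dist}(y',\mathcal L)<3/4$. Its average $\bar\varphi(y_2)$ over $y_1\in[0,9]$ is then positive. The function
$$\chi(y'):=\int_0^{y_1}\Big(1-\frac{\varphi(s,y_2)}{\bar\varphi(y_2)}\Big)ds$$
is $C^\infty$ and doubly periodic, and $\partial_1\chi=1$ wherever $\operatorname{dist}(y',\mathcal L)\ge3/4$. Note that $M:=\max\|\nabla\chi\|$ is an absolute constant.

Now let $\lambda$ be given. Put $R:=(1+\lambda)/2$ and $\tau_1:=\lambda/R<1$. Choose $\mu>0$, depending only on $\lambda$, such that $\tau_1(1+(M+1)\mu)<1$ and
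$$\|\Lambda_\tau(p)-\Lambda_\tau(\bar p)\|\le(1-\lambda)/4\quad\text{whenever }\ \|\bar p\|\le1,\ \|p-\bar p\|\le(M+1)\mu,\ 0\le\tau\le\tau_1.\tag{11}$$
For such $p$ and $\tau$, the factor $R(1-\tau^2)/(1+\tau p_1)$ lies between positive constants $c_1\le c_2$ that depend only on $\lambda$. Set
$$\delta:=\min\{(1-\lambda)/4,\ c_1\mu/2\}.$$

Given $m$ and $\varepsilon$ as in Lemma 6, take $(V,\Sigma_3)$ from Step 3 with accuracy $\varepsilon_0:=\min\{\mu/2,\varepsilon/c_2\}$. Define
$$V_1(y,t):=V(y,t)+\mu\,\vartheta(t-1)\chi(y').$$
Outside $\Sigma_3$, each $p\in\partial_yV_1(y,t)$ is within $(M+1)\mu$ of the unit ball. By Step 3 and the choice of $\chi$, at least one of the following holds:
$$\operatorname{dist}(p,\mathbf S)\le(M+1)\mu,\qquad\text{or}\qquad p_1\ge\mu\,\vartheta(t-1)-\varepsilon_0.\tag{12}$$
The first holds near $\Sigma_3$.

Apply (7) to $V_1$ with the constant $\tau:=m/R\le\tau_1$, and put
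$$w(y,t):=R\,\tilde V_1(y,t)-my_1,\qquad\Sigma:=T(\Sigma_3).$$
By (7), $w\circ T=R\sqrt{1-\tau^2}\,V_1$. Since $T$ preserves $y_2,y_3,t$, the function $w$ is bounded and vanishes for $t\le-2$, and $\Sigma$ has the required form.

By (8), each $q\in\partial_yw$ outside $\Sigma$ satisfies $me_1+q=R\Lambda_\tau(p)$ for some $p$ as above. By (11),
$$\|me_1+q\|\le R+(1-\lambda)/4\le1-\delta.$$
In the first case of (12), (11) also gives $\|me_1+q\|\ge R-(1-\lambda)/4\ge\lambda+\delta$, which is (i). In the second case, (9) gives
$$q_1=\frac{R(1-\tau^2)}{1+\tau p_1}\,p_1.$$
This is at least $-c_2\varepsilon_0\ge-\varepsilon$, and it is at least $c_1\mu/2\ge\delta$ when $t\ge2$. So (ii) holds. □
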